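# Antipodal Labels and the Inconsistency of the Lovász Hinge

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lovász hinge is a convex surrogate for predicting $k$ binary labels when a submodular function scores the set of mistakes. Finocchiaro, Frongillo, and Nueve showed that it is consistent for this task exactly when the set function is modular. Their proof first identifies a discrete problem that the surrogate embeds. We give a proof of a few lines, directly from the definitions and valid for every link function, by testing the surrogate on a fair coin flip between two opposite labels. Separately, we recover their embedding theorem and their calibrated links from a single rounding inequality.

## 1. Introduction

In structured prediction, the cost of one mistake may depend on which other mistakes are made. Structured binary classification models this dependence by applying a set function $f$ to the set of incorrect predictions. For submodular $f$, Yu and Blaschko (2020) proposed the Lovász hinge, a convex surrogate that needs only one real score per binary prediction. A basic question about any surrogate is whether it is consistent, meaning that minimizing it also solves the target problem.

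For the Lovász hinge, consistency holds if and only if $f$ is modular. This characterization appears in an appendix of Finocchiaro et al. (2019) and is the main theorem of Finocchiaro et al. (2022). The extended version of the latter paper (Finocchiaro et al., 2025) states the negative direction for arbitrary links. It also studies label-dependent set functions, which we do not consider.

The 2022 and 2025 papers take the same route. They clip reports to a cube, triangulate the cube into simplices on which the loss is affine, and show that optimal sets meet the cube in unions of faces. It follows that the surrogate embeds a *structured abstain problem*. They then compare the average value of $f$ with $f([k])/2$ to find a distribution on which abstaining is optimal. In the 2022 proof, this distribution is a perturbation of the uniform one, and a reflection argument turns it into two distributions that no link can handle together.

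We show that these steps can be skipped (§3). The origin minimizes the expected Lovász hinge whenever the label has mean zero. A consistent link must therefore send the origin to a report that is optimal for every fair coin flip between labels $y$ and $-y$. This requirement says that $f(S)+f(S^c)=f([k])$ for all $S$, which for submodular $f$ is modularity. The argument uses no external result, not even the greedy characterization of the Lovász extension.

The proof has some close precedents. Exploiting a surrogate minimizer shared by several distributions is the usual way to disprove consistency (see Ramaswamy and Agarwal, 2016). Finocchiaro et al. (2022) show that the origin is optimal for the uniform distribution, and they pair sets with their complements to bound the average of $f$. Nowak-Vila et al. (2022) use two-point distributions to force triangle equalities in a target loss, in their study of max-margin surrogates. Our contribution is to use antipodal pairs, for which a surrogate minimizer is known in advance for every $f$.

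Since our proof bypasses the structured abstain problem, we also give short proofs of the embedding theorem (§4) and the link theorem (§5) of Finocchiaro et al. (2022). Neither section is needed for the main result.

## 2. Background

### 2.1 Notation

Fix $k\ge1$, and write $[k]=\{1,\dots,k\}$ and $S^c=[k]\setminus S$. Labels lie in $\mathcal Y=\{-1,1\}^k$, and $\Delta_{\mathcal Y}$ is the set of distributions on $\mathcal Y$. The all-ones vector is $\mathbf 1$. The product $u\odot y$ and the positive part $u_+$ are taken coordinatewise. We abbreviate $\{i\in[k]: u_i<c\}$ as $\{u<c\}$, and likewise for other inequalities. The map $\operatorname{sign}^*:\mathbb R^k\to\mathcal Y$ takes coordinatewise signs, with any rule for breaking ties at zero.

### 2.2 Submodular functions and the Lovász hinge

A function $f:2^{[k]}\to\mathbb R$ is *submodular* if
$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\qquad\text{for all }S,T\subseteq[k].$$
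It is *modular* if equality always holds, that is, if both $f$ and $-f$ are submodular. Let $\mathcal F_k$ be the class of submodular functions that are *increasing* ($S\subseteq T$ implies $f(S)\le f(T)$) and *normalized* ($f(\varnothing)=0$).

Given $f\in\mathcal F_k$ and a permutation $\pi$ of $[k]$, define $w^\pi\in\mathbb R^k$ by
$$w^\pi_{\pi_i}=f(\{\pi_1,\dots,\pi_i\})-f(\{\pi_1,\dots,\pi_{i-1}\}).$$
The entries of $w^\pi$ are nonnegative, and their sum telescopes to $f([k])$. As in Finocchiaro et al. (2022), the *Lovász extension* of $f$ is
$$F(x)=\max_\pi\,\langle w^\pi,x\rangle. \tag{1}$$
The target loss, for reports $r\in\mathcal Y$, and the *Lovász hinge*, for reports $u\in\mathbb R^k$, are
$$\ell^f(r,y)=f(\{r\odot y<0\}),\qquad L^f(u,y)=F\big((\mathbf 1-u\odot y)_+\big). \tag{2}$$

As a running example, let $f_{0\text{-}1}$ equal $1$ on every nonempty set. Its target is 0-1 loss on $\mathcal Y$. Its Lovász hinge is $\max_i(1-u_iy_i)_+$, the binary encoded predictions surrogate of Ramaswamy et al. (2018).

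### 2.3 Regret and calibration

For any loss $L$ and any $p\in\Delta_{\mathcal Y}$, write
$$L(u;p)=\mathbb E_{Y\sim p}L(u,Y),\qquad \operatorname{Reg}_L(u;p)=L(u;p)-\inf_{u'}L(u';p),$$
where the infimum runs over the reports of $L$.

**Definition 1.** Let $\ell$ be a loss with finite report set $\mathcal R$. A surrogate $L$ and a link $\psi:\mathbb R^k\to\mathcal R$ are *calibrated* for $\ell$ if, for every $p\in\Delta_{\mathcal Y}$,
$$\inf\{\operatorname{Reg}_L(u;p) : \operatorname{Reg}_\ell(\psi(u);p)>0\}>0,$$
where $\inf\varnothing=\infty$.

Calibration is equivalent to statistical consistency for finite targets (Ramaswamy and Agarwal, 2016). Like Finocchiaro et al. (2022), we use the two terms interchangeably.

Two facts are immediate from the definition. First, a calibrated link sends every minimizer of $L(\cdot;p)$ to a minimizer of $\ell(\cdot;p)$. Second, as $\mathcal R$ is finite, calibration follows from any bound $\operatorname{Reg}_\ell(\psi(u);p)\le C\operatorname{Reg}_L(u;p)$ with $C>0$ that holds for all $u$ and $p$.

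## 3. Inconsistency from antipodal labels

We begin with a family of distributions that share a surrogate minimizer.

**Lemma 2.** *Let $f\in\mathcal F_k$. If $\mathbb E_{Y\sim p}Y=0$, then the origin minimizes $L^f(\cdot;p)$.*

*Proof.* Fix any permutation $\pi$. By eq. (1) and $w^\pi\ge0$, every $u\in\mathbb R^k$ satisfies
$$L^f(u;p)\ \ge\ \mathbb E\,\langle w^\pi,\mathbf 1-u\odot Y\rangle\ =\ f([k])\ =\ F(\mathbf 1)\ =\ L^f(0;p).\qquad\blacksquare$$

A link must thus answer all mean-zero distributions with the same report. The negative direction of the theorem tests this report on antipodal pairs. The positive direction is the standard calculation for hinge loss (Zhang, 2004; Bartlett et al., 2006; see Gao and Zhou, 2011, for Hamming loss), which we include for completeness.

**Theorem 3.** *Let $f\in\mathcal F_k$. If $(L^f,\psi)$ is consistent for $\ell^f$ for some link $\psi:\mathbb R^k\to\mathcal Y$, then $f$ is modular. Conversely, if $f$ is modular, then $(L^f,\operatorname{sign}^*)$ is consistent for $\ell^f$.*

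*Proof.* Suppose $(L^f,\psi)$ is consistent, and let $r=\psi(0)$. Given $S\subseteq[k]$, obtain $y$ from $r$ by negating the coordinates in $S$, and let $p$ be uniform on $\{y,-y\}$. By Lemma 2, the origin minimizes $L^f(\cdot;p)$, so $r$ minimizes $\ell^f(\cdot;p)$. In particular,
$$f(S)+f(S^c)\ =\ 2\ell^f(r;p)\ \le\ 2\ell^f(y;p)\ =\ f([k]).$$
Submodularity gives the reverse inequality, so $-f(S)=f(S^c)-f([k])$ for all $S$. The right side is submodular in $S$, because complementation exchanges unions and intersections. Thus $-f$ is submodular, and $f$ is modular.

Conversely, let $f$ be modular. Then $f(S)=\sum_{i\in S}w_i$ with $w_i=f(\{i\})\ge0$, and $w^\pi=w$ for every $\pi$. Fix $p$, and put $m_i=\mathbb EY_i$ and $h_i(t)=\mathbb E(1-tY_i)_+$, so that
$$\ell^f(r;p)=\sum_i w_i\,\frac{1-r_im_i}{2},\qquad L^f(u;p)=\sum_i w_i\,h_i(u_i).$$
We have $h_i(t)\ge1-tm_i$, with equality on $[-1,1]$, and $h_i$ does not decrease as $t$ moves outward from that interval. Hence $\min h_i=1-|m_i|$. Now let $r=\operatorname{sign}^*(u)$. If $r_im_i<0$, then $u_im_i\le0$, so $h_i(u_i)\ge1$. Therefore
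$$\operatorname{Reg}_{\ell^f}(r;p)=\sum_{i:\,r_im_i<0}w_i|m_i|\ \le\ \sum_i w_i\big(h_i(u_i)-\min h_i\big)=\operatorname{Reg}_{L^f}(u;p),$$
which gives consistency. $\blacksquare$

To illustrate, take $f_{0\text{-}1}$ with $k=2$, and suppose $\psi(0)=(1,1)$. Let the label be $(1,-1)$ or $(-1,1)$ with equal probability. The origin is optimal for the surrogate, yet it links to a report that is always wrong. Guessing either of the two labels would be right half the time.

The failure does not depend on $p$ having small support. The uniform distribution on $\mathcal Y$ has mean zero and gives all target reports the same expected loss. Mixing it into a counterexample from the proof, with any weight in $(0,1)$, therefore gives a counterexample of full support. Nor is the failure of $\operatorname{sign}^*$ an artifact of ties. For $\delta>0$, the point $\delta r$ has no zero coordinate and links to $r$, while its surrogate regret tends to zero with $\delta$.

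## 4. Embedding the structured abstain problem by rounding

We now turn to the problem that the Lovász hinge does solve. Its reports lie in $\mathcal V=\{-1,0,1\}^k$, where a zero means abstaining on that coordinate. Finocchiaro et al. (2022) define the *structured abstain loss* by
$$\ell^f_{\rm abs}(v,y)=f(\{v\odot y<0\})+f(\{v\odot y\le0\}).$$

This section uses one classical fact, the integral form of the Lovász extension (Lovász, 1983; Bach, 2013, Chapter 3): for $f\in\mathcal F_k$ and $x\in\mathbb R^k_+$,
$$F(x)=\int_0^\infty f(\{x>s\})\,ds. \tag{3}$$

For $u\in\mathbb R^k$ and $t\in(0,1)$, define $u^t\in\mathcal V$ by setting $u^t_i=\operatorname{sign}(u_i)$ if $|u_i|>t$, and $u^t_i=0$ otherwise. Rounding at a random threshold is a familiar device, both for hinge loss (Kalai et al., 2008) and for bisubmodular relaxations (see Kolmogorov, 2012). Here it gives an integral form of the simplicial decomposition of Finocchiaro et al. (2022).

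**Lemma 4.** *For all $f\in\mathcal F_k$, $u\in\mathbb R^k$, and $y\in\mathcal Y$,*
$$L^f(u,y)\ \ge\ \int_0^1\ell^f_{\rm abs}(u^t,y)\,dt,$$
*with equality when $u\in[-1,1]^k$.*

*Proof.* Let $z=u\odot y$. Substituting $t=1-s$ in eq. (3) gives
$$L^f(u,y)=\int_{-\infty}^1 f(\{z<t\})\,dt\ \ge\ \int_0^1\Big(f(\{z<-t\})+f(\{z<t\})\Big)\,dt.$$
The discarded integral over $t<-1$ is nonnegative, and it vanishes when $u\in[-1,1]^k$. For $t\in(0,1)$, we have $\{z<-t\}=\{u^t\odot y<0\}$ and $\{z\le t\}=\{u^t\odot y\le0\}$. Finally, $\{z<t\}=\{z\le t\}$ for all but finitely many $t$. $\blacksquare$

**Theorem 5.** *For every $f\in\mathcal F_k$, the loss $L^f$ embeds $\ell^f_{\rm abs}$ through the inclusion $\mathcal V\subseteq\mathbb R^k$. That is, the two losses agree on $\mathcal V$, and for every $p$, a report $v\in\mathcal V$ minimizes $\ell^f_{\rm abs}(\cdot;p)$ if and only if it minimizes $L^f(\cdot;p)$. Moreover, for all $u$ and $p$,*
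$$\operatorname{Reg}_{L^f}(u;p)\ \ge\ \int_0^1\operatorname{Reg}_{\ell^f_{\rm abs}}(u^t;p)\,dt. \tag{4}$$

*Proof.* If $v\in\mathcal V$, then $v^t=v$ for all $t\in(0,1)$, so Lemma 4 gives $L^f(v,y)=\ell^f_{\rm abs}(v,y)$. For any $u\in\mathbb R^k$, taking expectations in Lemma 4 gives
$$L^f(u;p)\ \ge\ \int_0^1\ell^f_{\rm abs}(u^t;p)\,dt\ \ge\ \min_{v\in\mathcal V}\ell^f_{\rm abs}(v;p).$$
The two expected losses therefore have the same minimum value, and hence the same minimizers within $\mathcal V$. Subtracting this value from the first inequality yields eq. (4). $\blacksquare$

## 5. Calibrated links for $\ell^f_{\rm abs}$

By eq. (4), a link is calibrated as soon as its output agrees with $u^t$ on an interval of thresholds whose length is bounded below. The links of Finocchiaro et al. (2022) have this property.

**Definition 6.** Let $\epsilon>0$ and $u\in\mathbb R^k$. Choose $\pi$ so that the numbers $a_j=\min(|u_{\pi_j}|,1)$ satisfy $a_1\ge\dots\ge a_k$, and set $a_0=1+\epsilon$ and $a_{k+1}=-\epsilon$. Call $i\in\{0,\dots,k\}$ a *gap* if $a_i-a_{i+1}\ge2\epsilon$. An *$\epsilon$-gap link* selects a gap $i$ for each $u$, reports the signs of $u_{\pi_1},\dots,u_{\pi_i}$, and abstains on the other coordinates.

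Their link $\psi^*_\epsilon$ selects the last gap, and their link $\psi^\diamond_\epsilon$ selects the first. We clip magnitudes at $1$, as they do in defining their link envelope. Clipping matters: without it, the first-gap rule with $\epsilon=1/4$ would send $u=(3,2)$ to $(1,0)$, although $u$ has zero loss on the label $(1,1)$.

**Theorem 7.** *Let $0<\epsilon\le\frac1{2k}$. Then every $u\in\mathbb R^k$ has a gap, and every $\epsilon$-gap link $\psi$ satisfies*
$$\operatorname{Reg}_{\ell^f_{\rm abs}}(\psi(u);p)\ \le\ \frac1\epsilon\,\operatorname{Reg}_{L^f}(u;p)$$
*for all $f\in\mathcal F_k$, $u$, and $p$. In particular, $(L^f,\psi)$ is calibrated for $\ell^f_{\rm abs}$ for every $f\in\mathcal F_k$.*

*Proof.* The $k+1$ differences $a_i-a_{i+1}$ sum to $1+2\epsilon\ge2\epsilon(k+1)$, so a gap exists. Let $i$ be the gap selected by $\psi$, and let $I=(a_{i+1},a_i)\cap(0,1)$. Intersecting with $(0,1)$ removes length $\epsilon$ if $i\in\{0,k\}$ and nothing otherwise, so $I$ has length at least $\epsilon$.

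For $t\in I$, we have $|u_{\pi_j}|>t$ exactly when $j\le i$, and thus $u^t=\psi(u)$. The integrand in eq. (4) is nonnegative, so restricting the integral to $I$ gives the bound. $\blacksquare$

Frongillo and Waggoner (2021) show that every consistent polyhedral surrogate admits some linear regret bound. Theorem 7 gives the explicit constant $2k$ at $\epsilon=\frac1{2k}$, independently of $f$.

## References

F. Bach. Learning with submodular functions: A convex optimization perspective. *Foundations and Trends in Machine Learning*, 6(2–3), 2013.

P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101, 2006.

J. Finocchiaro, R. Frongillo, and B. Waggoner. An embedding framework for consistent polyhedral surrogates. *NeurIPS*, 2019. arXiv:1907.07330.

J. Finocchiaro, R. Frongillo, and E. Nueve. The structured abstain problem and the Lovász hinge. *COLT*, 2022. arXiv:2203.08645.

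J. Finocchiaro, R. Frongillo, and E. Nueve. Structured prediction with abstention via the Lovász hinge. arXiv:2505.06446, 2025.

R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021. arXiv:2110.14031.

W. Gao and Z.-H. Zhou. On the consistency of multi-label learning. *COLT*, 2011.

A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6), 2008.

V. Kolmogorov. Generalized roof duality and bisubmodular functions. *Discrete Applied Mathematics*, 160, 2012. arXiv:1005.2305.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

A. Nowak-Vila, A. Rudi, and F. Bach. On the consistency of max-margin losses. *AISTATS*, 2022. arXiv:2105.15069.

H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17, 2016.

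H. G. Ramaswamy, A. Tewari, and S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electronic Journal of Statistics*, 12, 2018.

J. Yu and M. B. Blaschko. The Lovász hinge: A novel convex surrogate for submodular losses. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 42(3), 2020. arXiv:1512.07797.

T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32(1), 2004.
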